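# Tight Worst-Case Limits of Device Clustering for Federated Learning under Label Skew

Claude

*Autonomous unpublished manuscript*

**Abstract—** Cluster-based Federated Learning (FL) groups devices by their label distributions, and its convergence bounds depend on the gradient heterogeneity left inside and between the clusters. This paper determines how far any clustering rule can reduce these quantities, in the worst case and at all models simultaneously. We consider $K$ devices with equal data sizes, $d+1$ labels, and pure label skew. For $2d\le C\le K$, the share of heterogeneity that $C$ clusters can always remove from within the clusters has order $\min\{1,\ C/K+d^{-1}\ln(1+C/\ln K)\}$. For $C\le K/2$, the share that remains has order $\min\{1,(\ln(K/C)/C)^{2/d}\}$. All constants are universal, and the converses hold for strongly convex quadratic losses known to the clustering rule. The main tool turns $k$-means guarantees that hold for all subsets and Euclidean metrics into one clustering that works in every direction. When $C$ and $d$ are proportional to $K$, we obtain the exact asymptotic limits for both intra-cluster and inter-cluster heterogeneity.

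## I. Introduction

Federated Learning (FL) over wireless networks is often organized in two levels. Devices aggregate frequently at a cluster leader, and the leaders report less often to a base station. The choice of clusters decides how much data heterogeneity each level has to absorb.

Sun et al. [1] proposed the Cluster-Aware Multi-round Update (CAMU) strategy, which groups devices with similar label distributions so that each cluster is close to an IID system. Their analysis applies the local dissimilarity condition of Li et al. [2] at both levels, with an inter-cluster index $\delta$ and intra-cluster indices $\delta_c$. Fraboni et al. [3] grouped similar devices to reduce sampling variance. Mhaisen et al. [4] pursued the opposite goal of making the clusters resemble one another. Wang et al. [5] split the gradient divergence into inter-cluster and intra-cluster parts and bounded the convergence of hierarchical SGD in terms of both. For random equal-size clusters, they obtained an expected inter-cluster share of $(C-1)/(K-1)$ at a fixed model.

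However, clusters are formed before training, and a dissimilarity condition has to hold at every model. These works do not determine what the best fixed clustering can guarantee. In particular, they leave open how many clusters the nearly IID premise of CAMU requires.

The closest mathematical results concern quantization and covariance loss. For a fixed, sufficiently regular distribution in $\mathbb R^d$, Zador's theorem gives mean squared error of order $C^{-2/d}$ [6]. Barnes et al. [7] bounded the trace of the Fisher information that survives quantization, with a $\ln C$ dependence for sub-Gaussian scores. Both results average over directions. Boedihardjo et al. [8], [9] and Jain et al. [10] showed that a distribution on the unit ball has a $C$-cell partition losing $O(1/\sqrt{\ln C})$ of its covariance in Frobenius norm, and that this is optimal. Some direction has variance at most $1/d$, so that additive bound gives a relative guarantee in every direction only when $\ln C$ is at least of order $d^2$. Column subset selection [11] does control every direction, but retains a share of order $C/K$ only.

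This paper finds the optimal relative guarantee, for equal data sizes and pure label skew. The contributions are the following.

- For similarity-based clustering, the worst-case removed share (when $2d\le C\le K$) and remaining share (when $C\le K/2$) are determined up to universal constants. Nearly IID clusters can require exponentially many clusters in $d$, unless $C>K/2$.
- A lifting theorem passes from direction-averaged guarantees to a guarantee in every direction. For $C\ge2d$, it loses a constant factor and uses no extra clusters.
- For $C$ and $d$ proportional to $K$, the exact limits of both clustering goals are identified. On the extremal federations, with data-proportional weights, every clustering into $C$ clusters increases the largest of the products $\delta\delta_c$ that appear in the CAMU analysis.

The converses concern the heterogeneity that enters convergence bounds. They are not lower bounds on the rounds of arbitrary algorithms. The positive results are existence statements, with no claim about running time.

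Section II sets up the model. Section III treats similarity-based clustering, and Section IV treats both goals with prescribed cluster sizes. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

*Notation:* $x\lesssim y$ means $x\le cy$ for a universal constant $c$, and $\asymp$ means that both directions hold. The Loewner order is $\preceq$. We write $\langle x,y\rangle_R=x^\top Ry$, $\|x\|_R^2=x^\top Rx$, and $t_+=\max\{t,0\}$. The all-ones vector is $\mathbf 1$.

## II. System Model

### A. Learning Model

A *federation* consists of $K\ge2$ devices with equal data sizes and label distributions $\pi_1,\dots,\pi_K$ on $d+1$ labels, not all equal. Under pure label skew, label $\iota$ has the same differentiable expected loss $f_\iota$ on every device. The local and global losses are

$$F_k=\sum_{\iota}\pi_{k\iota}f_\iota,\qquad F=\frac1K\sum_kF_k .$$

A *clustering* $\mathcal P$ is a partition of the devices. Cluster $c$ has $K_c$ members, average loss $F_c$, and weight $G_c=K_c/K$. At a model $w$, define

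$$H=\frac1K\sum_k\|\nabla F_k-\nabla F\|^2,\qquad H_{\rm inter}=\sum_cG_c\|\nabla F_c-\nabla F\|^2 .$$

The difference $H_{\rm intra}=H-H_{\rm inter}$ is the mean squared distance from a device gradient to its cluster gradient.

Let $\delta_0$, $\delta$ and $\bar\delta$ be the least constants such that, for all $w$,

$$\frac1K\sum_k\|\nabla F_k\|^2\le\delta_0^2\|\nabla F\|^2,\qquad \sum_cG_c\|\nabla F_c\|^2\le\delta^2\|\nabla F\|^2,$$

$$\frac1K\sum_k\|\nabla F_k\|^2\le\bar\delta^2\sum_cG_c\|\nabla F_c\|^2 .$$

The first condition is Assumption A4 of [1]. Applying it inside cluster $c$ defines $\delta_c$, and summing over clusters gives $\max_c\delta_c\ge\bar\delta$.

CAMU reweights the clusters using Wasserstein distances, which changes the global objective. We keep the weights that preserve $F$. The indices $\delta_c$ do not depend on this choice. We also let any devices share a cluster, so our converses remain valid under radio constraints.

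### B. Clustering Model

Let $\bar\pi$ be the mean label distribution, and let $r\le d$ be the dimension of the span of the vectors $\pi_k-\bar\pi$. Choose a linear map $\Phi$ such that $u_k=\Phi(\pi_k-\bar\pi)\in\mathbb R^r$ satisfy

$$\sum_ku_k=0,\qquad\sum_ku_ku_k^\top=I .$$

For points $y=(y_k)$ and a nonempty index set $S$, put $v_S(y)=|S|^{-1/2}\sum_{k\in S}y_k$. Write

$$v_S=v_S(u),\qquad W_S=\sum_{k\in S}u_ku_k^\top-v_Sv_S^\top,\qquad B=\sum_{S\in\mathcal P}v_Sv_S^\top .$$

Here $W_S\succeq0$ is the scatter of $S$ about its mean, and $B+\sum_{S\in\mathcal P}W_S=I$. Let $\rho_-$ and $\rho_+$ be the smallest and largest eigenvalues of $B$. They depend only on the label distributions and the clustering.

**Proposition 1:** *For all losses, clusterings and models,*

$$\rho_-H\le H_{\rm inter}\le\rho_+H. \tag{1}$$

*If $\delta_0$ is finite, then*

$$\delta^2\le1+\rho_+(\delta_0^2-1),\qquad \bar\delta^2\le\frac{\delta_0^2}{1+\rho_-(\delta_0^2-1)}. \tag{2}$$

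*Conversely, fix a federation and a value $\delta_0>1$. There is one choice of strongly convex quadratic losses with this index such that, for every clustering, both bounds in (2) are equalities and each bound in (1) is attained at a model with $H>0$.*

*Proof:* Given in Appendix I.

The extremal losses do not depend on the clustering, so a converse for $\rho_\pm$ applies even to rules that know the losses. Their condition number may depend on the federation and on $\delta_0$.

## III. Limits of Similarity-Based Clustering

### A. Optimal Reduction of Intra-Cluster Heterogeneity

By Proposition 1, the best guarantee a clustering offers is $H_{\rm intra}\le(1-\rho_-)H$. The share that can always be removed is therefore

$$\gamma(K,C,d)=\inf_{\pi_1,\dots,\pi_K}\ \max_{|\mathcal P|\le C}\rho_- .$$

Cluster sizes are unrestricted, as in the affinity propagation step of [1]. Since $\operatorname{rank}B\le C-1$, we have $\gamma=0$ when $C\le d<K$.

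**Theorem 1:** *(a) If $2d\le C\le K$, then*

$$\gamma(K,C,d)\asymp\min\Big\{1,\ \frac CK+\frac1d\ln\Big(1+\frac{C}{\ln K}\Big)\Big\}. \tag{3}$$

*(b) If $1\le C\le K/2$, then*

$$1-\gamma(K,C,d)\asymp\min\Big\{1,\ \Big(\frac{\ln(K/C)}{C}\Big)^{2/d}\Big\}. \tag{4}$$

*Proof:* Part (a) is proved in Appendix III and part (b) in Appendix IV.

The term $C/K$ in (3) is the order that random grouping gives on average at one model. The second term is what similarity adds, and it grows only logarithmically once $C$ exceeds $\ln K$. The logarithms of $K$ come from federations whose devices deviate from $\bar\pi$ on many scales, each carrying the same amount of heterogeneity. In particular, no fixed number of clusters guarantees a fixed reduction as $K$ grows, even with two labels.

Solving (4) for $C$ and applying Proposition 1 gives the cost of nearly IID clusters.

**Corollary 1:** *There are universal constants $c_1,c_2>0$ such that the following holds for $0<\varepsilon<c_1$ and $C\le K/2$.*

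- *If $C\ge(c_2/\varepsilon)^{d/2}\ln(K/C)$, every federation has a clustering into at most $C$ clusters with $H_{\rm intra}\le\varepsilon H$ for all losses and models.*
- *If $C<(c_1/\varepsilon)^{d/2}\ln(K/C)$, there is a federation with strongly convex quadratic losses on which every clustering into at most $C$ clusters has $H_{\rm intra}>\varepsilon H$ at some model.*

### B. From Averaged to Uniform Guarantees

The $k$-means objective in a metric $R$ maximizes $\operatorname{tr}(RB)$. Its optimum may neglect a direction altogether, and different metrics call for different clusterings. The following theorem produces one clustering that serves all directions.

**Theorem 2:** *Let $u_1,\dots,u_K\in\mathbb R^r$ satisfy $\sum_ku_ku_k^\top=I$, and let $C\ge2r$ and $0<g\le1$. Suppose that for every $R\succ0$, every index set $\mathcal U$ has at most $C$ disjoint subsets $S$ with*

$$\sum_S\|v_S\|_R^2\ge g\sum_{k\in\mathcal U}\|u_k\|_R^2 .$$

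*Then some partition into at most $C$ clusters has $B\succeq(g/14000)I$.*

*Proof:* Given in Appendix II.

The proof draws on the barrier method of Batson et al. [12] and on exchange arguments from experimental design [13], [14]. Those works select from a fixed list of vectors. Here the candidates $v_S$ compete for the same devices. A second determinant in the potential keeps the chosen clusters from exhausting any direction. The constant has not been optimized.

## IV. Limits of Clustering with Prescribed Sizes

### A. Exact Asymptotic Limits

We now also consider the goal of making $\rho_+$ small, so that the clusters resemble one another. For $2\le C\le K-1$ and $1\le d\le K-2$, define $\phi,\psi\in(0,\pi/2)$ and $\Lambda_\pm$ by

$$\sin^2\phi=\frac{C-1}{K-1},\qquad\sin^2\psi=\frac d{K-1},$$

$$\Lambda_+=\sin^2\min\{\phi+\psi,\pi/2\},\qquad\Lambda_-=\sin^2\max\{\phi-\psi,0\}.$$

**Theorem 3:** *(a) For every federation and all positive sizes $K_1,\dots,K_C$ summing to $K$, some clustering with these sizes has $\rho_+\le\Lambda_+$. Some possibly different clustering with these sizes has $\rho_-\ge\Lambda_-$.*

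*(b) Let $K\to\infty$ with $C/K\to\alpha\in(0,1)$ and $d/K\to\beta\in(0,1)$. There are federations on which, uniformly over all clusterings into exactly $C$ clusters,*

$$\rho_+\ge\Lambda_+-o(1),\qquad\rho_-\le\Lambda_-+o(1).$$

*(c) If $C$ divides $K$, there is a federation on which every clustering into $C$ equal clusters has $\rho_+\ge\max\{C-1,d\}/K$. Moreover, $\Lambda_+\le4\max\{C-1,d\}/(K-1)$.*

*Proof:* Given in Appendix V.

Part (a) is a short application of the theorem on permutations of Marcus et al. [15]. Part (b) shows that it is asymptotically optimal at both ends. By part (c), the best uniform inter-cluster share for equal clusters has order $(C+d)/K$. The fixed-model share $(C-1)/(K-1)$ of [5] can thus be made uniform, up to a constant, exactly when $d\lesssim C$.

### B. Consequence for the CAMU Indices

The learning-rate condition of [1] involves the two indices through the products $\delta\delta_c$. When every device is its own cluster, these products equal $\delta_0$. Substituting Theorem 3(b) into the equality case of (2) gives the following.

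**Corollary 2:** *Fix $\delta_0>1$, and equip the federations of Theorem 3(b) with the losses of Proposition 1. With weights $G_c=K_c/K$, every clustering into exactly $C$ clusters satisfies*

$$\delta^2\max_c\delta_c^2\ \ge\ \delta_0^2\,\frac{1+\Lambda_+(\delta_0^2-1)}{1+\Lambda_-(\delta_0^2-1)}-o(1).$$

The limit of the fraction exceeds one. For $\alpha=\beta=1/2$, every such clustering raises the largest product from $\delta_0$ to at least $\delta_0^2-o(1)$.

## V. Examples

### A. The System Size Used for CAMU

The experiments in [1] have $K=30$ devices and ten labels, so $d=9$. Suppose that the label distributions have full rank $r=9$. Any clustering into at most nine clusters then has $\rho_-=0$, so the losses of Proposition 1 give $\max_c\delta_c\ge\delta_0$.

For the opposite goal, take five clusters of six devices. Theorem 3 always provides a clustering with

$$\rho_+\le\big((15+2\sqrt{20})/29\big)^2<0.69,$$

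and shows that no rule can guarantee less than $0.30$. The fixed-model average for random grouping is $4/29<0.14$.

### B. Random Versus Optimal Grouping

Fix an integer $m\ge5$ and let $C=d=K/m$. Give each of the first $d$ devices its own label, and give the last label to all other devices.

Under random grouping into clusters of size $m$, the expected number of clusters lying inside the first $d$ devices is $(1+o(1))Cm^{-m}$. The corresponding indicators are pairwise negatively correlated. By Chebyshev's inequality, such a cluster exists with probability tending to one. Its indicator is a linear function of $\pi_k$ that is constant on every cluster, so $\rho_+=1$. In contrast, Theorem 3 gives a clustering with $\rho_+\le4/m+o(1)$.

## VI. Conclusion

For label-skewed FL with equal data sizes, Theorem 1 gives the worst-case order of the heterogeneity that similarity-based clustering removes and leaves, in the stated ranges. Theorem 3 gives exact limits for both clustering goals in the proportional regime. No replacement for the clustering step of CAMU can improve on these worst-case limits. The order of the removed share for $d<C<2d$ in general, and an efficient construction attaining (3), are not settled here.

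## Appendix I

We prove Proposition 1. The map $\Phi$ is injective on the span of the vectors $\pi_k-\bar\pi$. At a fixed model, each coordinate of $\nabla F_k-\nabla F$ is linear in $\pi_k-\bar\pi$, so it equals $x^\top u_k$ for some $x$ independent of $k$. This coordinate contributes $\|x\|^2/K$ to $H$ and $x^\top Bx/K$ to $H_{\rm inter}$, which proves (1).

The mean squared device and cluster gradients are $\|\nabla F\|^2+H$ and $\|\nabla F\|^2+H_{\rm inter}$. Also, $H\le(\delta_0^2-1)\|\nabla F\|^2$. Since $(1+t)/(1+\rho_-t)$ is nondecreasing in $t\ge0$, (2) follows.

For the converse, let $\epsilon^2=\delta_0^2-1$ and $z_\iota=\sqrt K\,\Phi(e_\iota-\bar\pi)$, where $e_\iota$ is a standard basis vector. For $w=(s,x)\in\mathbb R\times\mathbb R^r$, define

$$f_\iota(w)=\tfrac12Ms^2+\tfrac12\|x\|^2+\epsilon s\,z_\iota^\top x,\qquad M>\max\{\sqrt r,\ \epsilon^2\max_\iota\|z_\iota\|^2\}.$$

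Each Hessian is positive definite by the Schur complement criterion. Since $\sum_\iota\pi_{k\iota}z_\iota=\sqrt Ku_k$,

$$\|\nabla F\|^2=M^2s^2+\|x\|^2,\quad H=\epsilon^2(\|x\|^2+rs^2),\quad H_{\rm inter}=\epsilon^2(x^\top Bx+s^2\operatorname{tr}B).$$

Thus $H\le\epsilon^2\|\nabla F\|^2$, with equality at $s=0$, so the device-level index is $\delta_0$. Taking $s=0$ and $x$ an extreme eigenvector of $B$ gives all the claimed equalities. ∎

We record a consequence for later use. Any $y_1,\dots,y_K\in\mathbb R^d$, not all equal, can be placed in the label simplex by an injective affine map. For the resulting federation, $y_k-\bar y=Au_k$ for some matrix $A$. Let $\mathrm{SSE}$ be the sum of squared distances from the $y_k$ to their cluster means. Then

$$\mathrm{SSE}=\operatorname{tr}\big(A(I-B)A^\top\big)\le(1-\rho_-)\sum_k\|y_k-\bar y\|^2 .$$

Hence

$$1-\rho_-\ge\frac{\mathrm{SSE}}{\sum_k\|y_k\|^2},\qquad\text{equivalently}\qquad\rho_-\le\frac{\sum_{S\in\mathcal P}\|v_S(y)\|^2}{\sum_k\|y_k\|^2}. \tag{5}$$

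## Appendix II

We prove Theorem 2. Set

$$\eta=\frac{3r}{2C}\le\frac34,\qquad q=1-\eta\ge\frac14,\qquad\theta=\frac{3500r}{g},\qquad\ell_0=\frac r{4\theta}=\frac g{14000}.$$

Let $\mathcal S$ be a family of disjoint nonempty sets, not necessarily covering all devices. In this appendix, $B=\sum_{S\in\mathcal S}v_Sv_S^\top$ and $W=\sum_{S\in\mathcal S}W_S$. Maximize

$$\Psi(\mathcal S,\ell)=q^{|\mathcal S|}\,e^{\theta\ell}\,\det(B-\ell I)\,\det(\tfrac12I-W)$$

subject to $\ell\le\ell_0$, $B-\ell I\succ0$ and $\frac12I-W\succ0$.

The pair $(\emptyset,-1)$ is feasible. There are finitely many families, and for each of them $\Psi\to0$ as $\ell\to-\infty$ or $\ell\uparrow\lambda_{\min}(B)$. A maximizer therefore exists. At a maximizer, put

$$R=(B-\ell I)^{-1},\qquad Z=(\tfrac12I-W)^{-1},\qquad a_S=\|v_S\|_R^2 .$$

Since $\partial_\ell\ln\Psi=\theta-\operatorname{tr}R$, we have $\operatorname{tr}R\le\theta$, with equality if $\ell<\ell_0$. It follows that

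$$\sum_{S\in\mathcal S}a_S=\operatorname{tr}(RB)=r+\ell\operatorname{tr}R\le\tfrac54r. \tag{6}$$

*Step 1: deleting a set.* If $a_S<1$, deleting $S$ is feasible and multiplies $\Psi$ by at least $(1-a_S)/q$. Maximality thus gives $a_S\ge\eta$ for every $S\in\mathcal S$. By (6), $|\mathcal S|\le5C/6$, so $|\mathcal S|\le C-1$.

*Step 2: moving one device.* We show that every $S\in\mathcal S$ satisfies

$$\operatorname{tr}(ZW_S)\le16a_S. \tag{7}$$

This is trivial for singletons. Let $n=|S|\ge2$, and let $m$ be the mean of the $u_k$ in $S$. For $k\in S$, put $\Delta_k=\sqrt{n/(n-1)}\,(u_k-m)$. Direct calculation gives

$$W_{S\setminus k}=W_S-\Delta_k\Delta_k^\top,\qquad v_{S\setminus k}=\sqrt{1-1/n}\;v_S-\Delta_k/\sqrt n,$$

$$\sum_{k\in S}\Delta_k=0,\qquad\frac1n\sum_{k\in S}\Delta_k\Delta_k^\top=\frac{W_S}{n-1}.$$

Splitting $S$ into $S\setminus k$ and $\{k\}$ transfers $\Delta_k\Delta_k^\top$ from $W$ to $B$. This is feasible, so $q(1+\|\Delta_k\|_R^2)(1+\|\Delta_k\|_Z^2)\le1$. In particular,

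$$\|\Delta_k\|_R^2\le3,\qquad\|\Delta_k\|_Z^2\le3. \tag{8}$$

Now replace $S$ by $S\setminus k$ and leave $k$ uncovered. With $v'=v_{S\setminus k}$, the determinant of $B-\ell I$ is multiplied by

$$X_k=1-a_S+\|v'\|_R^2-\big(a_S\|v'\|_R^2-\langle v_S,v'\rangle_R^2\big).$$

The bracket is the Gram determinant of $v_S$ and $v'$. It equals that of $v_S$ and $\Delta_k/\sqrt n$, so it is at most $3a_S/n$ by (8). The average of $\|v'\|_R^2$ over $k\in S$ is at least $(1-1/n)a_S$. Hence the average of $X_k$ is at least $1-4a_S/n$.

The new matrix $B-\ell I$ is a positive definite matrix minus a rank-one matrix, so it has at most one nonpositive eigenvalue. If $X_k>0$, the move is therefore feasible, and maximality and (8) give

$$X_k\le\frac1{1+\|\Delta_k\|_Z^2}\le1-\frac14\|\Delta_k\|_Z^2 .$$

This inequality also holds when $X_k\le0$. Averaging gives $\operatorname{tr}(ZW_S)/(4(n-1))\le4a_S/n$, which proves (7). Together with (6), it yields

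$$\operatorname{tr}Z=2r+2\operatorname{tr}(ZW)\le42r. \tag{9}$$

*Step 3: adding a set.* Let $\mathcal U$ be the set of uncovered devices. For nonempty $S\subseteq\mathcal U$, put $b(S)=\sum_{k\in S}\|u_k\|_Z^2$. Call $S$ *small* if it is a singleton or $b(S)\le\eta$.

A small set has $\operatorname{tr}(ZW_S)\le\eta<1$. Adding it to $\mathcal S$ is feasible and multiplies $\det(\frac12I-W)$ by at least $1-\eta=q$. Maximality gives $q^2(1+\|v_S\|_R^2)\le1$, so

$$\|v_S\|_R^2\le\eta(1+q)/q^2\le20\eta .$$

Partition an arbitrary nonempty $S\subseteq\mathcal U$ into as few small sets as possible. Any two pieces have combined $b$-value above $\eta$, since otherwise they could be merged. There are thus at most $1+2b(S)/\eta$ pieces. By Cauchy–Schwarz, $\|v_S\|_R^2$ is at most the sum of the same quantity over the pieces. Hence

$$\|v_S\|_R^2\le20\eta+40b(S).$$

Sum this over the sets supplied by the hypothesis. Using $b(\mathcal U)\le\operatorname{tr}Z$ and (9),

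$$g\sum_{k\in\mathcal U}\|u_k\|_R^2\le20\eta C+40\operatorname{tr}Z\le1710r. \tag{10}$$

*Step 4: conclusion.* We have $\sum_{k\in\mathcal U}u_ku_k^\top=I-W-B\succeq\frac12I-B$. By (6) and (10),

$$\tfrac12\operatorname{tr}R-\tfrac54r\le1710r/g .$$

Thus $\operatorname{tr}R<\theta$, which forces $\ell=\ell_0$ and $B\succ\ell_0I$. If $\mathcal U$ is nonempty, add it as one more cluster. This can only increase $B$, and by Step 1 there are at most $C$ clusters. ∎

## Appendix III

We prove Theorem 1(a). Let $\Gamma$ denote the right-hand side of (3). We use throughout that $\ln(1+tx)\ge t\ln(1+x)$ for $0\le t\le1$ and $x\ge0$.

### A. Achievability

We claim that any set of at most $K$ points $y_k\in\mathbb R^d$ has at most $C$ disjoint index sets with

$$\sum_S\|v_S(y)\|^2\gtrsim\Gamma\,T,\qquad T=\sum_k\|y_k\|^2. \tag{11}$$

Applied to $(R^{1/2}u_k)_{k\in\mathcal U}$, this verifies the hypothesis of Theorem 2 with $g\asymp\Gamma$. Since $C\ge2d\ge2r$, it follows that $\gamma\gtrsim\Gamma$.

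To prove (11), assume $T>0$. Taking the $C$ longest points as singletons, or all points if there are fewer, captures at least $CT/K$. It remains to obtain the logarithmic term.

Points with $\|y_k\|^2\le T/(2K)$ carry at most $T/2$. The others lie in $J=\lceil\log_2(2K)\rceil$ shells, in each of which squared norms differ by at most a factor of two.

Consider a shell with $n\ge1$ points. Draw $M\ge1$ independent standard Gaussian vectors $\zeta_i$, and put $\omega_i=\zeta_i/\|\zeta_i\|$. For a unit vector $e$, let $\kappa=\mathbb E\max_i\langle\omega_i,e\rangle_+$. Gaussian norms are independent of directions, so the standard estimates for Gaussian maxima give

$$\sqrt{\ln(1+M)}\lesssim\mathbb E\max_i\langle\zeta_i,e\rangle_+\le\kappa\,\mathbb E\max_i\|\zeta_i\|\le\kappa\big(\sqrt d+\sqrt{2\ln M}\big).$$

Therefore $\kappa^2\gtrsim\min\{1,\ln(1+M)/d\}$.

Fix directions for which $\sum_k\max_i\langle\omega_i,y_k\rangle_+\ge\kappa\sum_k\|y_k\|$, with sums over the shell. Group the points with a positive maximum by a maximizing direction. Then

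$$\kappa\sum_k\|y_k\|\le\sum_S\sqrt{|S|}\,\|v_S(y)\|\le\Big(n\sum_S\|v_S(y)\|^2\Big)^{1/2}.$$

Within a shell, $(\sum_k\|y_k\|)^2\ge\frac n2\sum_k\|y_k\|^2$. So at most $M$ sets capture a share $\kappa^2/2$ of the shell's squared norm.

If $C\ge J$, use $M=\lfloor C/J\rfloor$ in every shell. If $C<J$, use $M=1$ in the $C$ heaviest shells, which captures $\gtrsim CT/(Jd)$. In both cases the captured share is $\gtrsim\min\{1,d^{-1}\ln(1+C/J)\}$. Since $J\asymp\ln K$, the better of this and the singleton construction proves (11).

### B. Converse

Let $h(x)=x\ln(e/x)$ with $h(0)=0$. This function is increasing and concave on $[0,1]$. For every $n$, there are $\xi_1,\dots,\xi_n\in\{\pm1\}^d$ with

$$\|v_S(\xi)\|^2\le4d+8n\,h(|S|/n)\quad\text{for all nonempty }S. \tag{12}$$

To see this, choose all signs independently. A normalized sum $X$ of random signs has $\mathbb Ee^{X^2/4}\le\sqrt2$, so $\mathbb Ee^{\|v_S(\xi)\|^2/4}\le2^{d/2}$. By Markov's inequality, a set of size $s$ violates (12) with probability at most $(en/s)^{-2s}$. There are at most $(en/s)^s$ such sets. The total failure probability is at most $\sum_{s\ge1}e^{-s}<1$.

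Take $J$ groups of devices of sizes $n_j=4^{j-1}n_1$, with $\sum_jn_j\le K$. In group $j$, use the points $y=\xi/\sqrt{n_j}$ from (12). Put all other devices at $0$. Then $\sum_k\|y_k\|^2=Jd$.

Let a cluster $S$ have $s$ members, of which $s_j$ lie in group $j$. The triangle inequality and (12) give

$$\|v_S(y)\|\le4\sqrt{d/n_1}+\sqrt8\sum_j\sqrt{(s_j/s)\,h(s_j/n_j)}. \tag{13}$$

Put $x_S=\max_js_j/n_j$. If $x_S=0$, the sum vanishes. Otherwise, let $t_j=x_Sn_j/s$, so that

$$s_j/s\le\min\{1,t_j\},\qquad s_j/n_j\le x_S\min\{1,1/t_j\}.$$

For $t\ge1$, we have $h(x/t)\le h(x)(1+\ln t)/t$. The $j$-th radicand in (13) is therefore at most $t_jh(x_S)$ when $t_j\le1$, and at most $h(x_S)(1+\ln t_j)/t_j$ otherwise. The $t_j$ form a geometric sequence of ratio four, so the sum in (13) is $\lesssim\sqrt{h(x_S)}$. Hence

$$\|v_S(y)\|^2\lesssim d/n_1+h(x_S).$$

For any partition into at most $C$ clusters, $\sum_Sx_S\le J$. Concavity gives

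$$\sum_Sh(x_S)\le C\,h(\min\{1,J/C\})\lesssim J\ln(1+C/J).$$

By (5),

$$\gamma\lesssim\frac C{Jn_1}+\frac1d\ln\Big(1+\frac CJ\Big). \tag{14}$$

If the $y_k$ happen to be all equal, the last ratio in (5) equals one, and (14) still holds because $\gamma\le1$.

If $K\le C^4$, take $J=1$ and $n_1=K$. Then $\ln K\le4\sqrt C$, so $\ln(1+C/\ln K)\ge\frac18\ln(1+C)$.

If $K>C^4$, take $n_1=C^2$ and $J=\lfloor\log_4(1+3K/C^2)\rfloor\asymp\ln K$. The first term of (14) is then at most $1/(2Jd)\le d^{-1}\ln(1+C/J)$.

In both cases, (14) and $\gamma\le1$ give $\gamma\lesssim\Gamma$. ∎

## Appendix IV

We prove Theorem 1(b).

### A. Achievability

If $C<5d^2$, the right-hand side of (4) is $\gtrsim1$ and there is nothing to prove. Otherwise, set

$$D=\Big\lfloor\frac C{5d^2}\Big\rfloor,\qquad J=1+\lceil\log_2(K/D)\rceil,\qquad\epsilon=3(J/D)^{1/d}.$$

Then $J/D\lesssim d^3\ln(K/C)/C$. Since $d^{6/d}$ is bounded, $\epsilon^2\lesssim(\ln(K/C)/C)^{2/d}$. It suffices to show $1-\gamma\le3\epsilon^2$, and we may assume $\epsilon\le1$.

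Fix $R\succeq0$ with trace one. The points $y_k=R^{1/2}u_k$ have $\sum_k\|y_k\|^2=1$. Make singletons of the fewer than $D$ points with $\|y_k\|^2>1/D$. Assign each other point to the least $j\in\{0,\dots,J-1\}$ with $\|y_k\|^2\le2^j/K$.

A ball of radius $\varrho$ in $\mathbb R^d$ has an $\epsilon\varrho$-net of size at most $(3/\epsilon)^d=D/J$. Use such a net with $\varrho^2=2^j/K$ in class $j$, and group points by their nearest net point. The squared errors total at most $\epsilon^2$ in class $0$ and at most $2\epsilon^2$ in the other classes together. This gives a partition $\mathcal P$ with at most $2D$ cells and

$$\operatorname{tr}(RW_{\mathcal P})\le3\epsilon^2,\qquad W_{\mathcal P}=\sum_{S\in\mathcal P}W_S .$$

By the minimax theorem, some convex combination over partitions with at most $2D$ cells satisfies $\bar W=\sum_i\lambda_iW_{\mathcal P_i}\preceq3\epsilon^2I$. By Carathéodory's theorem, $N+1$ partitions suffice, where $N=r(r+1)/2\le d^2$.

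Let $\Delta_{ik}$ be $u_k$ minus its cell mean in $\mathcal P_i$. Consider the polytope

$$x_{ik}\ge0,\qquad\sum_ix_{ik}=1\ \text{ for all }k,\qquad\sum_{i,k}x_{ik}\Delta_{ik}\Delta_{ik}^\top=\bar W .$$

It contains the point $x_{ik}=\lambda_i$ and has $K+N$ equality constraints, so it has a vertex with at most $K+N$ nonzero entries. At this vertex, all but at most $N$ devices have $x_{ik}=1$ for a single $i$. Group these devices by $i$ and by their cell in $\mathcal P_i$, and make the others singletons.

This uses at most $2D(N+1)+N\le5d^2D\le C$ clusters. Scatter about a mean is at most scatter about any other point in the Loewner order. The total scatter is therefore $\preceq\bar W\preceq3\epsilon^2I$, as required.

### B. Converse

Let $J=\lfloor\log_4(1+3K/(2C))\rfloor$. Then $J\ge1$ and $J\asymp\ln(K/C)$. Put $M=\lceil2C/J\rceil\le2C$ and $\sigma=\frac14M^{-1/d}$.

The region $1\le\|x\|\le3/2$ contains a ball of radius $1/4$. By volume comparison, it contains points $x_1,\dots,x_M$ at mutual distances at least $\sigma$. For $0\le j<J$, place $4^j$ devices at each site $2^{-j}x_i$. This uses $M(4^J-1)/3\le K$ devices. Put the rest at $0$, so that $\sum_k\|y_k\|^2\le\frac94JM$.

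The open balls of radius $2^{-j}\sigma/2$ about the sites are disjoint. For equal $j$, this follows from the separation. For different $j$, the norms lie in the disjoint intervals $2^{-j}(7/8,13/8)$.

There are $JM\ge2C$ balls, so for any clustering into at most $C$ clusters, at least $JM/2$ of them contain no cluster mean. The devices at the center of such a ball contribute at least $\sigma^2/4$ to $\mathrm{SSE}$. By (5),

$$1-\rho_-\ge\sigma^2/18\gtrsim M^{-2/d}.$$

Since $M\le\max\{1,4C/J\}$, this is the lower bound in (4). ∎

## Appendix V

We prove Theorem 3. Let $U$ have rows $u_k^\top$, and put $Q=UU^\top$. Let $P$ be the matrix that averages within clusters, minus $\mathbf 1\mathbf 1^\top/K$. Then $P$ and $Q$ are orthogonal projections of ranks $C-1$ and $r$. Both annihilate $\mathbf 1$, and $B=U^\top PU$.

*Part (a).* We use the following consequence of [15, Theorems 2.7, 3.4, 4.1 and Lemma 3.5, arXiv numbering]. Let $X,Y\succeq0$ be $K\times K$ matrices with $X\mathbf 1=Y\mathbf 1=0$. For $z>0$, let $\mathcal K_X(z)$ be the largest solution $x$ of

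$$\frac1{K-1}\sum_i\frac1{x-\lambda_i}=\frac1z,$$

where the $\lambda_i$ are the eigenvalues of $X$ on $\mathbf 1^\perp$. Then some permutation matrix $\Pi$ satisfies

$$\lambda_{\max}(X+\Pi Y\Pi^\top)\le\mathcal K_X(z)+\mathcal K_Y(z)-z .$$

The claimed bounds only improve when $d$ is replaced by $r$, so assume $r=d$. Solving a quadratic gives

$$\mathcal K_P(z)=\tfrac12\big(1+z+|z-e^{2\mathrm i\phi}|\big),\qquad\mathcal K_Q(z)=\tfrac12\big(1+z+|z-e^{-2\mathrm i\psi}|\big).$$

The bound on $\rho_+$ is trivial unless $\phi+\psi<\pi/2$. In that case, the chord from $e^{2\mathrm i\phi}$ to $e^{-2\mathrm i\psi}$ has length $2\sin(\phi+\psi)$ and crosses the real axis at $z=\cos(\phi+\psi)/\cos(\phi-\psi)>0$. Permuting devices preserves the cluster sizes. With this $z$, some clustering of the prescribed sizes therefore has

$$\lambda_{\max}(P+Q)\le1+\sin(\phi+\psi).$$

There are unit vectors $x\in\operatorname{ran}P$ and $y\in\operatorname{ran}Q$ with $\langle x,y\rangle=\sqrt{\rho_+}$. Since $P+Q\succeq xx^\top+yy^\top$, we have $\lambda_{\max}(P+Q)\ge1+\sqrt{\rho_+}$. Thus $\rho_+\le\Lambda_+$.

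The bound on $\rho_-$ is trivial unless $\phi>\psi$. In that case, apply the same argument to $I-\mathbf 1\mathbf 1^\top/K-P$, whose angle is $\pi/2-\phi$. It gives $1-\rho_-\le\cos^2(\phi-\psi)$.

*Part (b).* Fix an orthonormal basis of $\mathbf 1^\perp$, and let the columns of $U$ be the images of its first $d$ vectors under a Haar-random $O\in SO(K-1)$. The rows of $U$ define a federation as in Appendix I. For every clustering into $C$ clusters, $B$ has the same distribution. We use two known facts.

1. The empirical eigenvalue distribution of $B$ converges in probability to Wachter's law [16] (see also [17]). With $\phi,\psi$ at their limits, this law has positive density on $(\sin^2(\phi-\psi),\sin^2(\phi+\psi))$. It has an atom at $0$ if $\beta>\alpha$ and an atom at $1$ if $\alpha+\beta>1$.
2. A function on $SO(n)$ that is $L$-Lipschitz in Frobenius norm deviates from its mean by at least $t$ with probability at most $2\exp(-cnt^2/L^2)$, for a universal $c>0$ [18, Section 5.2].

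Let $\Lambda$ be the limit of $\Lambda_+$ or of $\Lambda_-$. By the first fact, $\Lambda$ lies in the support of the limiting law. Fix $\epsilon>0$ and put

$$f(O)=\frac1d\sum_i\big(\epsilon-|\lambda_i(B)-\Lambda|\big)_+ .$$

Then $\mathbb Ef$ tends to a positive limit. By the Hoffman–Wielandt inequality, $f$ is $2/\sqrt d$-Lipschitz. For large $K$, the second fact gives $\Pr(f=0)\le2e^{-c'K^2}$, where $c'>0$ depends only on $\alpha,\beta,\epsilon$.

There are at most $K^K$ clusterings. With probability tending to one, each of them therefore has an eigenvalue within $\epsilon$ of each of the two limits. Letting $\epsilon$ decrease slowly with $K$ proves (b).

*Part (c).* Give each of the first $d$ devices its own label, and give the last label to all other devices. The projection $Q+\mathbf 1\mathbf 1^\top/K$ then has the first $d$ coordinate vectors in its range. For equal clusters, $P_{kk}=(C-1)/K$, so

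$$\operatorname{tr}B=\operatorname{tr}(PQ)\ge d(C-1)/K .$$

Dividing by $\operatorname{rank}B\le\min\{d,C-1\}$ gives the lower bound on $\rho_+$. The bound on $\Lambda_+$ follows from $\sqrt{\Lambda_+}\le\sin\phi+\sin\psi$. ∎
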